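# Rounds Determine Bits: Classifying the Communication Cost of Federated Tuning with Quadratic Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated tuning with shared randomness replaces a $d$-dimensional update by a few random projections. We determine how short such messages can be, and whether any other protocol does better. We consider a fixed number of clients with quadratic losses. The task is arbitrary, provided it is bounded, rotation invariant, closed under direct sums and stable under small perturbations. Clients' data may be correlated, and no decay of the Hessian spectrum is assumed.

Fix an accuracy outside a countable set of thresholds, and suppose that uncompressed span-based methods need exactly $R\ge1$ rounds to reach it. Then, as $d\to\infty$, a model that is accurate on every test covariance of norm at most $1$ and trace at most $m$ costs $\Theta(d^{1-1/R}m^{1/R})$ bits. Local first-order steps with random projections attain this bound. The lower bound holds for all randomized protocols, with unlimited interaction and computation. It comes from a structure theorem: on a random high-dimensional copy of any fixed instance, every sufficiently short protocol acts in expectation like a span-based method with few rounds. We prove a parallel classification for scalar targets, such as the optimal loss.

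## 1. Introduction

Federated full-parameter tuning is limited by communication, because methods such as FedAvg (McMahan et al., 2017) exchange whole models. Shared randomness offers an alternative. FedKSeed (Qin et al., 2024) transmits directional derivatives along seeded directions. Ferret (Shu et al., 2025) runs first-order local steps and transmits $K$ random projections of the update. With a few thousand scalars per round, Ferret is competitive with FedAvg on tasks held out from training.

Existing theory does not say when this is possible. Ferret's convergence proof treats reconstruction as norm preserving in mean square. In fact, bases with independent entries inflate the mean squared norm by at least $1+(d-1)/K$, and the next round inherits this noise. Other dimension-free guarantees assume a Hessian of small trace (Yue et al., 2023; Li et al., 2024). Lower bounds in terms of rounds usually restrict clients to the span of their local operations (Arjevani & Shamir, 2015), and random projections violate that restriction.

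We show that, for quadratic losses, the span model nevertheless determines the cost of every protocol. The number of rounds needed *without* compression fixes the power of $d$ needed *with* it. This covers least squares and linearized fine-tuning with squared loss.

Our contributions are as follows.

- **A structure theorem (Thm. 2).** We derive the span restriction, in expectation, from a bound on the number of bits. The theorem applies to every instance and requires no specially designed hard example.
- **A classification (Thm. 3).** For every task satisfying (A1)–(A4) below, and every fixed accuracy between consecutive thresholds, we find the bit complexity up to a constant factor. The only exponents of $d$ that occur there are $0,\frac12,\frac23,\frac34,\dots$
- **An optimal algorithm (Sec. 3).** Relay, a method of Ferret's type, attains the optimum on all these tasks.

## 2. Problem Setup

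**Instances.** Client $i\in[N]$ holds $\mathcal L_i(w)=\frac12w^\top A_iw-b_i^\top w$, where $A_i$ is symmetric and $w$ is the displacement from the pre-trained weights. An *instance* is a tuple $x=(A_i,b_i)_{i\in[N]}$ of any finite dimension. The distance between instances of equal dimension is the largest of the norms $\|A_i-A_i'\|_{\rm op}$ and $\|b_i-b_i'\|$. Instances can be *rotated* by an orthogonal matrix $O$, and *mixed* at an angle $\theta\in[0,\pi/2]$:

$$O\cdot x=(OA_iO^\top,Ob_i)_i,\qquad x\oplus_\theta x'=(A_i\oplus A_i',\ \cos\theta\,b_i\oplus\sin\theta\,b_i')_i .$$

**Tasks.** A *task* is a class $\mathcal C$ of instances with a target. The target is either a model $w^*(x)$ or a real value $v(x)$. We require four properties.

- **(A1) Regularity.** On $\mathcal C$, all $A_i$, all $b_i$ and the target have norm at most some $\Lambda$. The target is uniformly continuous, with a modulus independent of the dimension.
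- **(A2) Rotations.** $\mathcal C$ is closed under rotation, and $w^*(O\cdot x)=Ow^*(x)$ or $v(O\cdot x)=v(x)$.
- **(A3) Direct sums.** $\mathcal C$ is closed under mixing. The target of $x\oplus_\theta x'$ is $\cos\theta\,w^*(x)\oplus\sin\theta\,w^*(x')$ or $\cos^2\theta\,v(x)+\sin^2\theta\,v(x')$.
- **(A4) Slack.** For some $\alpha$, the one-dimensional instance $o=(\alpha,0)_i$ lies in $\mathcal C$. There are arbitrarily small $\beta,\beta'>0$ such that, for some $\delta>0$ and all $x\in\mathcal C$, the class contains the $\delta$-neighborhood of
$$Sx=\big((1-\beta)A_i+\beta\alpha I,\ (1-\beta')b_i\big)_i .$$

The usual federated assumptions give an example. Let bars denote averages over clients, and put $w^*=\bar A^{-1}\bar b$. For $0<\mu<L$ and $\tau,B,\zeta>0$, consider the class

$$\mu I\preceq A_i\preceq LI,\quad \|A_i-\bar A\|_{\rm op}\le\tau,\quad \|w^*\|\le B,\quad \frac1N\sum_i\|\nabla\mathcal L_i(w^*)\|^2\le\zeta^2. \tag{1}$$

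Here (A4) holds with $\alpha=(\mu+L)/2$ and $\beta\ll\beta'$. Valid targets include $w^*$, any fixed iterate of deterministic FedAvg, and the optimal loss.

**Protocols.** Clients broadcast bits and have unlimited shared randomness, computation and interaction. The cost is the worst-case total number of bits. The output is a function of the transcript and the shared randomness. All message functions are measurable and defined on all local inputs.

**Accuracy.** A tuned model is used on test data that are unknown during training. If the test features have second moment $Q$, the mean squared change in predictions is $(\hat w-w^*)^\top Q(\hat w-w^*)$. For $1\le m\le d$, we therefore require

$$\mathbb E\big[(\hat w-w^*)^\top Q(\hat w-w^*)\big]\le\varepsilon^2\quad\text{for all }0\preceq Q\preceq I\text{ with }\operatorname{tr}Q\le m. \tag{2}$$

The case $m=1$ concerns single predictions, and $m=d$ is Euclidean accuracy. For a value task we require $\Pr(|\hat v-v|\le\varepsilon)\ge2/3$ and set $m=1$. Let $\mathrm{Bits}(d,m,\varepsilon)$ be the least cost of a protocol that succeeds on every $d$-dimensional instance in $\mathcal C$.

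> *Which property of a task determines $\mathrm{Bits}(d,m,\varepsilon)$, and do local first-order steps with random projections attain it?*

## 3. The Relay Algorithm

### 3.1 Overview of Relay

We first describe what uncompressed methods can compute. An *$r$-word* with *owner* $i_r$ is an expression

$$u(x)=\varphi_r(A_{i_r})\cdots\varphi_1(A_{i_1})\,b_{i_1},$$

where the $\varphi_t$ are polynomials and indices may repeat. Let $\mathcal K_{r,i}(x)$ be the span of the $r$-words with owner $i$. Put $\mathcal K_r=\sum_i\mathcal K_{r,i}$ and $\mathcal K_0=\{0\}$. Then

$$\mathcal K_{r,i}\ \text{is invariant under }A_i\text{ and contains }b_i\text{ and }\mathcal K_{r-1}. \tag{3}$$

Thus $\mathcal K_R$ is what span-based methods reach in $R$ rounds with unlimited local work. An *$R$-moment* is a number $\langle b_i,u(x)\rangle$, where $u$ is an $(R+1)$-word with owner $i$. Computing it passes a vector between clients at most $R$ times.

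The *thresholds* of a model task and of a value task are, respectively,

$$e_R=\sup_{x\in\mathcal C}\operatorname{dist}\big(w^*(x),\mathcal K_R(x)\big),$$

$$e_R=\tfrac12\sup\big\{|v(x)-v(x')|:\ x,x'\in\mathcal C\text{ have the same }R\text{-moments}\big\}.$$

An *$R$-scheme* is a fixed linear combination of $R$-words. For a value task, it is a constant plus a fixed linear combination of $R$-moments. Relay takes an $R$-scheme and processes all its words in parallel.

**Step ①: Local Updates.** In round $r\le R$, client $i_r$ computes $\Delta_r=\varphi_r(A_{i_r})\widetilde\Delta_{r-1}$, where $\widetilde\Delta_0=b_{i_1}$. Gradients suffice, since $A_iz=\nabla\mathcal L_i(z)-\nabla\mathcal L_i(0)$.

**Step ②: Projected Updates.** The client broadcasts $K$ bits, from which everyone reconstructs $\widetilde\Delta_r$.

**Step ③: Global Aggregation.** The server averages $J$ independent runs of each word and forms the combination prescribed by the scheme. For a moment, the owner applies the last polynomial, takes the inner product with $b_i$, and reports the rounded average.

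### 3.2 Update Projection and Reconstruction

Let $K\le d$, and let $M\ge\|\Delta\|$ be a public bound. Draw fresh shared bases $v_1,\dots,v_K$ as columns of a Haar orthogonal matrix. The client sends conditionally independent signs $s_k$ with means $(\|\Delta\|/M)\operatorname{sign}\langle v_k,\Delta\rangle$. The reconstruction is

$$\widetilde\Delta=\frac{M}{Ka}\sum_{k=1}^Ks_kv_k,\qquad a=\mathbb E|(v_1)_1|. \tag{4}$$

If $\Gamma\ge1$ bounds all $|\varphi_r|$ on $[-\Lambda,\Lambda]$, round $r$ uses $M_r=\Lambda\Gamma^r(3d/K)^{(r-1)/2}$.

## 4. Theoretical Analyses and Insights

### 4.1 Reconstruction Analysis

**Theorem 1 (Repeated Reconstruction).** *For $d\ge2$, every $d$-dimensional $x\in\mathcal C$ and every $R$-word $u$, one run of Relay satisfies*

$$\mathbb E\widetilde\Delta_R=u(x),\qquad \operatorname{Cov}(\widetilde\Delta_R)\preceq\frac{2R\Lambda^2}{d}\Big(\frac{3\Gamma^2d}{K}\Big)^RI .$$

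The proof is in Appx. B.1. Each further round multiplies the variance bound by about $d/K$, but the variance is spread over all $d$ directions. Each direction therefore has variance $O(1/m)$ once $K\ge d^{1-1/R}m^{1/R}$.

**Proposition 1 (Fixed Schemes Suffice).** *For every task and every $R\ge0$:*

1. *If $\varepsilon>e_R$, one $R$-scheme has worst-case error below $\varepsilon$ on $\mathcal C$.*
2. *If $\varepsilon<e_R$, the supremum defining $e_R$ still exceeds $\varepsilon$ on some subclass $\mathcal C^\circ$ with the following properties. It contains $o$, it is closed under rotation and mixing, and its $\delta_0$-neighborhood lies in $\mathcal C$ for some $\delta_0>0$.*

The proof is in Appx. B.2. Part 1 supplies the scheme that Relay runs. Part 2 supplies hard instances that remain in the class after a perturbation.

### 4.2 Communication Analysis

Let $x$ have dimension $s$, and put $n=\lfloor d/s\rfloor$. The *lift* $x^{(d)}$ is the $\oplus_0$-sum of $n$ copies of $x$ and $d-ns$ copies of $o$. Its matrices repeat $A_i$ in blocks $0,\dots,n-1$, and its vectors lie in block $0$. The *$\delta$-blurred lift* is the random instance

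$$O\cdot x^{(d)}+\sigma G,\qquad\sigma=\delta/\sqrt d .$$

Here $O$ is Haar orthogonal. The noise $G$ is standard Gaussian in the space of instances, with the Frobenius inner product on symmetric matrices.

**Theorem 2 (Short Protocols Are Span Methods).** *Fix instances $x,x'$, an integer $k\ge1$ and $\delta>0$. There is a constant $c$ such that the following holds for all large $d$ and every protocol of cost $C$.*

1. *Suppose that the output always satisfies $\|\hat w\|\le\rho$. On the $\delta$-blurred lift of $x$, block $0$ of $\mathbb E[O^\top\hat w]$ is within distance $c\rho\big((C+1)/d\big)^{k/2}$ of $\mathcal K_{k-1}(x)$.*
2. *Suppose that the output is one bit, and that $x,x'$ have the same $(k-1)$-moments. The acceptance probabilities on the $\delta$-blurred lifts of $x\oplus_0x'$ and $x\oplus_{\pi/2}x'$ differ by at most $c\sqrt d\big((C+1)/d\big)^{k/2}$.*

The proof is in Appx. B.3. The main obstacle is that the clients' inputs are strongly correlated, so arguments for product distributions do not apply directly. We use infinitesimal rotations that fix the input of one client at a time. They express any component outside the span as a derivative that alternates between clients. Such a derivative is a correlation with a product of independent noise matrices, which a short transcript cannot predict.

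**Theorem 3 (Classification).** *Fix a model or value task satisfying (A1)–(A4), an integer $R\ge1$ and $\varepsilon>0$. As $d\to\infty$,*

$$\mathrm{Bits}(d,m,\varepsilon)=\begin{cases}O\big(d^{1-1/R}m^{1/R}\big)&\text{if }\varepsilon>e_R,\\ \Omega\big(d^{1-1/R}m^{1/R}\big)&\text{if }\varepsilon<e_{R-1}.\end{cases}$$

*Relay attains the upper bound, and the bounds match when $e_R<\varepsilon<e_{R-1}$. The constants depend on the task (including $N$), on $R$ and on $\varepsilon$, but not on $d$ or $m$.*

The proof is in Appx. B.4. Three consequences follow for accuracies between thresholds.

*(a)* First-order steps with shared random bases are optimal up to a constant factor. More interaction, local computation or elaborate coding cannot improve the exponent.

*(b)* A model can be tuned with dimension-free communication exactly when one uncompressed round suffices. A second round raises the cost to $\Theta(\sqrt{dm})$.

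*(c)* Every span-model lower bound for such a task becomes an unconditional lower bound on bits. Conversely, for fixed $m$, each round saved by local work saves a power of $d$.

### 4.3 Scalability and Beyond

| Accuracy | Model task | Value task |
|---|---|---|
| $e_1<\varepsilon<e_0$ | $\Theta(m)$ | $\Theta(1)$ |
| $e_2<\varepsilon<e_1$ | $\Theta(\sqrt{dm})$ | $\Theta(\sqrt d)$ |
| $e_3<\varepsilon<e_2$ | $\Theta(d^{2/3}m^{1/3})$ | $\Theta(d^{2/3})$ |

**Heterogeneity.** Under the standard assumptions, the first transition can be located up to a constant.

**Corollary 1 (The Dimension-Free Regime).** *Consider class (1) with target $w^*$, $N$ even, $\tau\le\mu\le L/3$ and $\zeta\le\mu B$. If $\varepsilon>\tau\zeta/\mu^2$, then $O(m)$ bits suffice. If $\varepsilon<\tau\zeta/(16\mu^2)$, then $\Omega(\sqrt{dm})$ bits are necessary.*

This does not conflict with dimension-free results for bounded Hessian trace. A trace bound is not preserved by direct sums, so it violates (A3).

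**Beyond Quadratics.** Some restriction on the losses is necessary for sublinear communication.

**Proposition 2 (General Smooth Losses).** *There is an absolute $\varepsilon_0>0$ such that the following problem needs $\Omega(d)$ bits. Two clients hold smooth losses with Hessians between $\frac12I$ and $\frac32I$, and the joint minimizer has norm at most $1$. They must satisfy (2) with $m=1$ and $\varepsilon=\varepsilon_0$.*

Both statements are proved in Appx. B.5.

## 5. Conclusion

For quadratic tasks satisfying (A1)–(A4), the span model determines the bit complexity of unrestricted protocols, and first-order tuning with shared randomness attains it. The result is asymptotic in $d$, and the constants obtained through Prop. 1 are not explicit. We do not settle the boundary cases $\varepsilon=e_R$, or regimes in which $N$ or $R$ grows with $d$.

## References

- Aaronson, S., Ambainis, A. Forrelation: a problem that optimally separates quantum from classical computing. STOC, 2015.
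- Acharya, J., De Sa, C., Foster, D., Sridharan, K. Distributed learning with sublinear communication. arXiv:1902.11259, 2019.
- Arjevani, Y., Shamir, O. Communication complexity of distributed convex learning and optimization. NeurIPS, 2015.
- Bansal, N., Sinha, M. $k$-Forrelation optimally separates quantum and classical query complexity. STOC, 2021.
- Chakrabarti, A., Regev, O. An optimal lower bound on the communication complexity of Gap-Hamming-Distance. SIAM J. Comput., 2012.
- Fan, K. Minimax theorems. PNAS, 1953.
- Ghadiri, M., et al. Improving the bit complexity of communication for distributed convex optimization. arXiv:2403.19146, 2024.
- Girish, U., Sinha, M., Tal, A., Wu, K. Fourier growth of communication protocols for XOR functions. arXiv:2307.13926, 2023.
- Kaliuzhnyi-Verbovetskyi, D., Vinnikov, V. *Foundations of Free Noncommutative Function Theory*. AMS, 2014.
- Klartag, B., Regev, O. Quantum one-way communication can be exponentially stronger than classical communication. STOC, 2011.
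- Kremer, I., Nisan, N., Ron, D. On randomized one-round communication complexity. Comput. Complexity, 1999.
- Ledoux, M. A note on large deviations for Wiener chaos. Séminaire de Probabilités XXIV, 1990.
- Li, Z., et al. Achieving dimension-free communication in federated learning via zeroth-order optimization. arXiv:2405.15861, 2024.
- McMahan, B., et al. Communication-efficient learning of deep networks from decentralized data. AISTATS, 2017.
- Montanaro, A., Shao, C. Quantum and classical query complexities of functions of matrices. arXiv:2311.06999, 2023.
- Nemirovski, A., Yudin, D. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- Patel, K. K., et al. The limits and potentials of local SGD for distributed heterogeneous learning with intermittent communication. COLT, 2024.
- Price, E., Song, Z., Woodruff, D. Fast regression with an $\ell_\infty$ guarantee. ICALP, 2017.
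- Qin, Z., et al. Federated full-parameter tuning of billion-sized language models with communication cost under 18 kilobytes. ICML, 2024.
- Raz, R. Exponential separation of quantum and classical communication complexity. STOC, 1999.
- Sherstov, A., Storozhenko, A., Wu, P. An optimal separation of randomized and quantum query complexity. STOC, 2021.
- Shu, Y., Hu, W., Ng, S.-K., Low, B. K. H., Yu, F. Ferret: federated full-parameter tuning at scale for large language models. ICML, 2025.
- Tsitsiklis, J., Luo, Z.-Q. Communication complexity of convex optimization. J. Complexity, 1987.
- Vargaftik, S., et al. DRIVE: one-bit distributed mean estimation. NeurIPS, 2021.
- Vempala, S., Wang, R., Woodruff, D. The communication complexity of optimization. SODA, 2020.
- Wang, C. Tight bounds on the randomized communication complexity of vector-in-subspace. arXiv:2610.30052, 2026.
- Yue, P., et al. CORE: common random reconstruction for distributed optimization with provable low communication complexity. arXiv:2309.13307, 2023.

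## Appendix A. Related Work

**Federated Learning with Shared Randomness.** Relay takes its combination of local first-order work and seeded projections from Ferret (Shu et al., 2025). The quantizer (4) is a variant of DRIVE (Vargaftik et al., 2021). Dimension-free or logarithmic costs are known under trace or data-norm bounds (Acharya et al., 2019; Yue et al., 2023; Li et al., 2024). Criterion (2) is a mean-square relative of the regression guarantee of Price et al. (2017).

**Lower Bounds for Distributed Optimization.** Bit lower bounds for accurate minimizers are at least linear in $d$ (Tsitsiklis & Luo, 1987; Vempala et al., 2020; Ghadiri et al., 2024). Our spaces $\mathcal K_R$ follow the span model of Arjevani & Shamir (2015). Removing span assumptions by rotation goes back to Nemirovski & Yudin (1983), but those arguments limit oracle access, whereas our clients know their entire losses. The quantity $\tau\zeta/\mu^2$ also appears in the analysis of local SGD (Patel et al., 2024).

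**Fractional Exponents.** The value task $v=b_1^\top A_2b_1$ is an estimation form of the vector-in-subspace problem. Raz (1999) gave an $O(\sqrt d)$ protocol, Klartag & Regev (2011) proved $\Omega(d^{1/3})$, and Wang (2026) obtained tight bounds. We claim no novelty for this case of Thm. 3.

Exponents $1-1/k$ also arise in query complexity (Aaronson & Ambainis, 2015; Bansal & Sinha, 2021; Sherstov et al., 2021). Montanaro & Shao (2023) relate queries for matrix functions to approximate degree. These works analyze particular hard constructions, while Thm. 2 applies to every instance.

**Techniques.** Lemma 1 is related to the identities for derivatives of noncommutative functions (Kaliuzhnyi-Verbovetskyi & Vinnikov, 2014). Lemma 2 quantifies the isoperimetric argument for Gaussian chaos due to Borell and Ledoux (Ledoux, 1990). Girish et al. (2023) obtained a gain like that of Lemma 3(b) for two parties, at the first two Fourier levels, using martingales. Our proof is closer to the anti-concentration approach of Chakrabarti & Regev (2012).

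## Appendix B. Proofs

Throughout, $c$ is a constant that may change from line to line. It never depends on $d$, $m$ or the protocol.

### B.1 Proof of Thm. 1

Consider one use of (4). Rotational symmetry gives $\mathbb E[s_kv_k]=a\Delta/M$, so $\mathbb E\widetilde\Delta=\Delta$. A coordinate of a uniform unit vector has second moment $1/d$ and fourth moment at most $3/d^2$. Hölder's inequality then gives $a^2\ge1/(3d)$. Hence, always,

$$\|\widetilde\Delta\|^2=M^2/(Ka^2)\le3dM^2/K .$$

This shows inductively that the bounds $M_r$ are valid.

By symmetry, the covariance has $\Delta$ as an eigenvector and is scalar on $\Delta^\perp$. There its eigenvalue is at most $\|\widetilde\Delta\|^2/(d-1)\le6M^2/K$. This also covers $\Delta=0$.

Along $\Delta$, put $z_k=\langle v_k,\Delta\rangle/\|\Delta\|$. For $k\ne l$ and a standard Gaussian $g\in\mathbb R^d$,

$$\mathbb E|z_kz_l|=\frac{(\mathbb E|g_1|)^2}{\mathbb E\|g\|^2}\le\frac{(\mathbb E|g_1|)^2}{(\mathbb E\|g\|)^2}=a^2 .$$

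So the variables $s_kz_k$ have nonpositive covariances, and their sum has variance at most $K/d$. Therefore $\operatorname{Cov}(\widetilde\Delta)\preceq(6M^2/K)I$.

Finally,

$$\widetilde\Delta_R-u(x)=\sum_{r=1}^R\varphi_R(A_{i_R})\cdots\varphi_{r+1}(A_{i_{r+1}})(\widetilde\Delta_r-\Delta_r)$$

is a sum of martingale differences. Its covariance is at most $\sum_r6\Gamma^{2(R-r)}M_r^2/K$ times $I$. Bounding each term by the last one proves the theorem. ∎

### B.2 Proof of Prop. 1

Let $\bar e_R(\mathcal C)$ be the infimum, over $R$-schemes, of the worst-case error on $\mathcal C$. Clearly $\bar e_R\ge e_R$. It suffices to prove part 2 for every $\varepsilon<\bar e_R$, because this gives $\bar e_R=e_R$ and hence part 1.

**Shrinking.** Composing a scheme with the map $S$ of (A4) gives another scheme. By uniform continuity of the target, we can therefore choose $S$ with $e':=\bar e_R(S\mathcal C)>\varepsilon$. Take $\delta$ from (A4), put $\delta_0=\delta/2$, and let $\mathcal C^\circ$ be the $\delta_0$-neighborhood of $S\mathcal C$. The map $S$ fixes $o$ and commutes with rotation and mixing, so $\mathcal C^\circ$ has the stated closure properties.

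**Minimax.** We use the following case of Fan's theorem (Fan, 1953). Let $F(p,x)$ be continuous and convex in $p$ on a compact convex set. If every convex combination of two functions $F(\cdot,x)$ is again such a function, then $\min_p\sup_xF=\sup_x\min_pF$.

Let $P_j$ consist of the schemes built from monomials of degree at most $j$, with coefficients in $[-j,j]$.

For a model task, take $F=\|p(x)-w^*(x)\|^2$. The hypothesis holds by (A3). We obtain $x_j\in S\mathcal C$ with $F(p,x_j)\ge e'^2-1/j$ for all $p\in P_j$.

For a value task, take $F=(v-p)(x)-(v-p)(x')$ on pairs. Its supremum is at least $2e'$ for every $p$, since constants can be added to schemes. We obtain pairs $(x_j,x_j')$ with $F\ge2e'-1/j$ on $P_j$. The choice $p=0$ gives $v(x_j)-v(x_j')\ge2e'-1/j$. Taking $p$ to be $\pm j$ times a fixed monomial moment shows that every difference of $R$-moments tends to zero.

**Passing to a limit.** Form the Hilbert-space ultraproduct of the $x_j$ along a free ultrafilter. It carries bounded self-adjoint operators $A_i$ and vectors $b_i$.

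- In the model case, the limit $w$ of the targets is at distance at least $e'$ from the closed span of the $R$-words.
- In the value case, the limits of $x_j$ and $x_j'$ have equal $R$-moments.

Obtain $A_i^\circ$ by rounding the spectrum of $A_i$ down to the grid $\gamma\mathbb Z$. On $[-\Lambda,\Lambda]$, rounding is a bounded pointwise limit of polynomials. By the spectral theorem, each word of the rounded instance is thus a limit of words of the unrounded one, along a sequence that does not depend on the instance. Both properties above survive rounding.

Each $A_i^\circ$ has finite spectrum. So the spaces $E_i=\mathcal K_{R+1,i}$ of the rounded instance are finite-dimensional.

**Returning to finite dimension.** Represent an orthonormal basis of $E=\sum_iE_i$ by sequences, and apply Gram–Schmidt at each index. For almost all $j$ along the ultrafilter, this gives an isometry $\iota_j$ from $E$ into the space of $x_j$, such that $(\iota_jz)_j$ represents $z$.

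Let $\Pi_i$ project onto $\iota_jE_i$. Define an instance $x^\dagger$ as follows.

- Put $b_i^\dagger=\iota_jb_i$.
- On $\iota_jE_i$, let $A_i^\dagger$ act as $\iota_jA_i^\circ\iota_j^\top$.
- On the orthogonal complement, let $A_i^\dagger$ be the compression of the matrix $A_i^{(j)}$ of $x_j$.

The symmetric difference $D=A_i^{(j)}-A_i^\dagger$ satisfies $(I-\Pi_i)D(I-\Pi_i)=0$ and $\|D\Pi_i\|_{\rm op}\le\gamma+o(1)$. Since $D=D\Pi_i+\Pi_iD(I-\Pi_i)$, the instance $x^\dagger$ is within $3\gamma$ of $x_j$ for almost all $j$.

By (3) and induction on length, every word of $x^\dagger$ of length at most $R+1$ is the image under $\iota_j$ of the corresponding rounded word. In the model case, this gives $\operatorname{dist}(w^*(x_j),\mathcal K_R(x^\dagger))\ge e'-o(1)$. In the value case, $x^\dagger$ and $x'^\dagger$ have exactly the same $R$-moments.

For small $\gamma$, these instances lie in $\mathcal C^\circ$, and their targets are arbitrarily close to those of $x_j$ and $x_j'$. Since $e'>\varepsilon$, part 2 follows. ∎

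### B.3 Proof of Thm. 2

We need an algebraic identity and two Gaussian estimates.

Write $y=x^{(d)}$. For $z\in\mathbb R^s$, let $z_{[p]}$ be $z$ placed in block $p$. Let $E_{pq}(H)$ be the matrix with $H$ in block $(p,q)$, and put $S_{pq}(H)=E_{pq}(H)+E_{qp}(H^\top)$. We allow an auxiliary party $0$ that holds only a vector, equal to zero at $y$. We set $\mathcal K_{k,0}=\mathcal K_{k-1}$.

Fix a party $i_0$, a vector $u\perp\mathcal K_{k,i_0}(x)$, and distinct blocks $p_1,\dots,p_k\ge1$. Call $(i_1,\dots,i_k)\in[N]^k$ *alternating* if $i_t\ne i_{t-1}$ for all $t\ge1$. For such a sequence, define

$$T_t=\text{the projector onto }\mathcal K_{k-t,i_t}(x)^\perp\ \ (0\le t<k),\qquad H_t=T_{t-1}A_{i_t}-A_{i_t}T_{t-1}\ \ (1\le t\le k).$$

Let $h_t$ be the direction that changes only the (matrix, vector) input of party $i_t$, by

$$h_0=(0,u_{[p_1]}),\qquad h_t=(S_{p_tp_{t+1}}(H_t),0)\ \ (0<t<k),\qquad h_k=\big(S_{p_k0}(H_k),(T_{k-1}b_{i_k})_{[p_k]}\big).$$

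Let $h_0^*=(0,u_{[0]})$, also at party $i_0$.

**Lemma 1 (Alternating Derivatives).** *Every smooth rotation-invariant real function $P$ of the inputs satisfies*

$$DP(y)[h_0^*]=\sum_{\text{alternating}}D^{k+1}P(y)[h_0,\dots,h_k].$$

*Proof.* For $t\ge1$, let $h_t^*=(S_{p_t0}(H_t),(T_{t-1}b_{i_t})_{[p_t]})$ at party $i_t$. Thus $h_k^*=h_k$. It suffices to show, for $0\le t<k$, that

$$D^{t+1}P(y)[h_0,\dots,h_{t-1},h_t^*]=\sum_{i_{t+1}\ne i_t}D^{t+2}P(y)[h_0,\dots,h_t,h_{t+1}^*]. \tag{5}$$

The matrix $X=E_{p_{t+1}0}(T_t)-E_{0p_{t+1}}(T_t)$ is antisymmetric. It acts on inputs by $X\cdot(A,b)=(XA-AX,Xb)$. The number $D^{t+1}P(y)[h_0,\dots,h_t]$ is unchanged when $y$ and all directions are rotated by $e^{\lambda X}$. Differentiating at $\lambda=0$ gives

$$0=D^{t+2}P(y)[h_0,\dots,h_t,X\cdot y]+\sum_{l\le t}D^{t+1}P(y)[h_0,\dots,X\cdot h_l,\dots,h_t].$$

We evaluate the terms.

- For $l<t$, the direction $h_l$ avoids blocks $0$ and $p_{t+1}$. So $X\cdot h_l=0$.
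- We have $X\cdot h_t=-h_t^*$. For $t=0$, this is because $T_0u=u$. For $t\ge1$, (3) shows that $\ker T_t$ contains $b_{i_t}$, is $A_{i_t}$-invariant, and lies in $\ker T_{t-1}$. Hence $T_{t-1}b_{i_t}=0$ and $H_tT_t=H_t$. Block multiplication gives $X\cdot h_t=(-S_{p_t0}(H_tT_t),0)=-h_t^*$.
- The part of $X\cdot y$ at a client $i_{t+1}$ is $h_{t+1}^*$. The part at party $0$ is zero. So is the part at client $i_t$, because $T_t$ commutes with $A_{i_t}$ and annihilates $b_{i_t}$.

This proves (5). ∎

For a polynomial $q$, define its Wick form by $q^\diamond(x)=\mathbb E\,q(x+\sqrt{-1}\,\xi)$, where $\xi$ is standard Gaussian.

**Lemma 2 (Conditioning Acts Like a Shift).** *Let $U$ have standard Gaussian measure at least $e^{-\ell}$, with $\ell\ge1$. Let $q(x)=\sum_{j\le r}\langle\Theta_j,x^{\otimes j}\rangle$ with $\|\Theta_j\|_F\le\ell^{-j/2}$. Then some random vector $z$ satisfies*

$$\mathbb E\|z\|^j\le c\ell^{j/2}\ \ (j\le r),\qquad\big|\mathbb E[q^\diamond\mid U]-\mathbb E\,q(z)\big|\le c\ell^{-1/2},$$

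*where $c$ depends only on $r$.*

*Proof.* We may take the $\Theta_j$ symmetric. Put $\mathrm{He}_l(g)=\mathbb E(g+\sqrt{-1}\,\xi)^{\otimes l}$. The binomial formula gives

$$q^\diamond(g+z)-q(z)=\sum_{j\le r}\sum_{l=1}^j\binom jl\big\langle\Theta_j[\mathrm{He}_l(g)],z^{\otimes(j-l)}\big\rangle,$$

where the brackets denote contraction over $l$ indices.

For standard Gaussian $g$, we have $\mathbb E\|\Theta_j[\mathrm{He}_l(g)]\|_F^2=l!\,\|\Theta_j\|_F^2$. So the closed set $\mathcal G$ on which all these norms are at most $c\|\Theta_j\|_F$ has measure at least $1/2$.

Draw $x$ conditioned on $U$, let $g$ be a nearest point of $\mathcal G$, and put $z=x-g$. Gaussian concentration gives $\Pr(\|z\|>t)\le e^{\ell-t^2/2}$, which yields the moment bounds. Each term in the display then has expected absolute value at most $c\ell^{-l/2}\le c\ell^{-1/2}$. ∎

**Lemma 3 (Products Are Hard to Predict).** *Let $g_0,g_k\in\mathbb R^\nu$ and $g_1,\dots,g_{k-1}\in\mathbb R^{\nu\times\nu}$ be independent standard Gaussian arrays. Client $i_t$ holds $g_t$, and consecutive arrays have different holders. The transcript $\pi$ of any protocol of cost $C$ satisfies*

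$$\text{(a)}\ \ \mathbb E\big\|\mathbb E[g_1\cdots g_k\mid\pi]\big\|^2\le c(C+1)^k,\qquad\text{(b)}\ \ \mathbb E\big(\mathbb E[g_0^\top g_1\cdots g_k\mid\pi]\big)^2\le c(C+1)^k .$$

*Here $c$ depends only on $k$. Part (a) does not need $g_0$.*

*Proof.* Condition on all other randomness, so that the protocol is deterministic. Each transcript then corresponds to a product set $\prod_iU_i$. Put $\ell=1+\ln(1/\Pr(\pi))$, so each $U_i$ has measure at least $e^{-\ell}$. There are at most $2^C$ transcripts, so $\Pr(\ell>1+C\ln2+t)\le e^{-t}$. Thus $\mathbb E\ell^k\le c(C+1)^k$.

*One client.* Suppose that a client holds $a\ge1$ arrays, viewed as vectors $x_1,\dots,x_a$. Put

$$f=x_1\otimes\dots\otimes x_a,\qquad\bar f=\mathbb E[f\mid\pi],\qquad W=\mathbb E\Big[\bigotimes_l(x_lx_l^\top-I)\,\Big|\,\pi\Big].$$

A linear function of $f$ is its own Wick form. The Wick form of $f^\top Qf$ has conditional mean $\langle W,Q\rangle$. After rescaling, Lemma 2 gives $\|\bar f\|\le c\ell^{a/2}$ and

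$$|\langle W,Q\rangle|\le c\ell^a\|Q\|_{\rm op}+c\ell^{a-1/2}\|Q\|_F$$

for every symmetric $Q$. By duality, with $\|\cdot\|_*$ the nuclear norm,

$$W=W'+W'',\qquad\|W'\|_*\le c\ell^a,\qquad\|W''\|_F\le c\ell^{a-1/2}. \tag{6}$$

Let $Y\succeq0$ be the negative part of $W-\bar f\bar f^\top$. We claim that

$$\|Y\|_F\le c\ell^{a-1/2},\qquad\|Y\|_{\rm op}\le c\ell^{a-1}. \tag{7}$$

For the first bound, apply Lemma 2 to the nonnegative polynomial $(f-\bar f)^\top Y(f-\bar f)$. Its coefficient tensor of degree $j$ has norm at most $c\|Y\|_F\ell^{a-j/2}$. Hence

$$-\|Y\|_F^2=\langle W-\bar f\bar f^\top,Y\rangle\ge-c\ell^{a-1/2}\|Y\|_F .$$

For the second bound, let $W_J$ be the analogue of $W$ for a subset $J\subseteq[a]$, with $W_\emptyset=1$. Expanding $x_lx_l^\top=(x_lx_l^\top-I)+I$ gives

$$W-\bar f\bar f^\top=\operatorname{Cov}(f\mid\pi)-\sum_{J\subsetneq[a]}W_J\otimes I .$$

By (6) for $J$, we have $\|W_J\|_{\rm op}\le c\ell^{|J|}\le c\ell^{a-1}$. This proves (7).

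*Combining clients.* Consider a sum of products of arrays in which every index occurs in exactly two different arrays. Its absolute value is at most the product of their Frobenius norms. To see this, contract two arrays over all their common indices, apply Cauchy–Schwarz, and repeat.

Given $\pi$, the clients are independent. Pair the vector in (a) with a unit vector and apply this fact to the arrays $\bar f_i$. The bound is $c\ell^{k/2}$, which proves (a).

For (b), write $g_0^\top g_1\cdots g_k=\langle\psi,\bigotimes_if_i\rangle$, where $i$ ranges over the holders and $\sum_ia_i=k+1$. For matrices $M_i$ and any holder $j$,

$$\Big|\psi^\top\Big(\bigotimes_iM_i\Big)\psi\Big|\le\min\Big\{\prod_i\|M_i\|_F,\ \ \|M_j\|_{\rm op}\prod_{i\ne j}\|M_i\|_*\Big\}. \tag{8}$$

The first bound is the fact above. For the second, expand each $M_i$ with $i\ne j$ into rank-one terms. By the same fact, contracting $\psi$ with unit vectors at all $i\ne j$ leaves a vector of norm at most one.

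Since $W_i+Y_i\succeq\bar f_i\bar f_i^\top\succeq0$,

$$\Big\langle\psi,\bigotimes_i\bar f_i\Big\rangle^2\le\psi^\top\bigotimes_i(W_i'+W_i''+Y_i)\,\psi .$$

Expand the right side. There are three kinds of terms.

- The terms with no $Y$ sum to $\psi^\top(\bigotimes_iW_i)\psi$. Its mean over $\pi$ is $\psi^\top\mathbb E[\bigotimes_t(g_tg_t^\top-I)]\psi=0$, with the arrays viewed as vectors.
- A term with one $Y$ and otherwise only factors $W'$ is at most $c\ell^k$, by the second bound in (8).
- Every other term has at least two factors of type $Y$ or $W''$. It is at most $c\ell^k$, by the first bound in (8).

Averaging over $\pi$ proves (b). ∎

**Proof of the theorem.** Choose disjoint sets $I_1,\dots,I_k$ of nonzero blocks, each of size $\nu=\lfloor(n-1)/k\rfloor=\Theta(d)$. We average Lemma 1 over all $p_t\in I_t$.

For bounded measurable $F$ and mutually orthogonal directions $h'_1,\dots,h'_r$, differentiating the Gaussian density gives

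$$D^r\big(\mathbb E F(\cdot+\sigma G)\big)(z)[h'_1,\dots,h'_r]=\sigma^{-r}\,\mathbb E\Big[F(z+\sigma G)\prod_t\langle G,h'_t\rangle\Big]. \tag{9}$$

Fix an alternating sequence. The directions $h_t$, over all $t$ and all choices of their blocks, are mutually orthogonal, because they occupy different clients or different matrix and vector blocks. The norm of $h_t$ does not depend on the blocks and is at most $c$. If it vanishes, the term is zero.

Otherwise, given $O$, the numbers $\langle G,O\cdot h_t\rangle/\|h_t\|$ form independent standard Gaussian arrays $g_t$, indexed by the blocks. The array $g_t$ enters only the input of client $i_t$. Lemma 3 therefore applies after conditioning on $O$, the shared randomness and the remaining coordinates of $G$.

*Part 1.* Let party $0$ hold $q$, and define

$$P(q,z)=\mathbb E\big\langle Oq,\ \hat w(O\cdot z+\sigma G)\big\rangle .$$

This function is smooth and rotation invariant. For a unit vector $u\perp\mathcal K_{k-1}(x)$, we have $DP[h_0^*]=\langle u_{[0]},\mathbb E[O^\top\hat w]\rangle$. The vector $\omega=(\langle Ou_{[p]},\hat w\rangle)_{p\in I_1}$ has norm at most $\rho$, and after the conditioning it is a function of $\pi$. Lemma 1, (9) and Lemma 3(a) give

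$$|DP[h_0^*]|\le\frac{c}{(\nu\sigma)^k}\sum_{\text{alternating}}\big|\mathbb E\langle\omega,g_1\cdots g_k\rangle\big|\le c\rho\Big(\frac{C+1}d\Big)^{k/2}.$$

Taking the supremum over $u$ proves part 1.

*Part 2.* Let $P(z)$ be the acceptance probability on $O\cdot z+\sigma G$, and put $x_\theta=x\oplus_\theta x'$. As $\theta$ varies, client $i$'s vector moves in the direction $u_i=(-\sin\theta\,b_i)\oplus(\cos\theta\,b_i')$. Every $k$-word $\phi$ with owner $i$ satisfies

$$\langle u_i,\phi(x_\theta)\rangle=\sin\theta\cos\theta\big(\langle b_i',\phi(x')\rangle-\langle b_i,\phi(x)\rangle\big)=0 .$$

Thus $u_i\perp\mathcal K_{k,i}(x_\theta)$. Apply Lemma 1 with $i_0=i$, then (9) and Lemma 3(b), and sum over $i$:

$$\Big|\frac{d}{d\theta}P\big(x_\theta^{(d)}\big)\Big|\le\frac{c\,(C+1)^{k/2}}{\nu^k\sigma^{k+1}}\le c\sqrt d\Big(\frac{C+1}d\Big)^{k/2}.$$

The constant is uniform in $\theta$, since projectors have norm at most one. Integrating over $[0,\pi/2]$ proves part 2. ∎

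### B.4 Proof of Thm. 3

**Upper bound.** By Prop. 1, choose an $R$-scheme with worst-case error $\varepsilon'<\varepsilon$. Run Relay with $K=\lceil d^{1-1/R}m^{1/R}\rceil\le d$.

For a model task, Thm. 1 shows that the output is unbiased for the scheme and has covariance at most $cI/(Jm)$. The left side of (2) is therefore at most $\varepsilon'^2+c/J$. This is at most $\varepsilon^2$ for a constant $J$.

For a value task, each moment is estimated without bias and with variance at most $c/J$. Its owner clips the estimate to the known bounded range of the moment and rounds it to constant precision. Chebyshev's inequality and a union bound give success probability $2/3$ for a constant $J$.

In both cases the cost is $O(K)$.

**Lower bound.** Apply Prop. 1 with $R-1$ to obtain $\mathcal C^\circ$ and $\delta_0$. Rotated lifts of members of $\mathcal C^\circ$ remain in $\mathcal C^\circ$. By the standard tail bounds for Gaussian matrices and vectors, $\sigma G$ moves an instance by at most $3\delta$, except with probability $2Ne^{-d/2}$. Given $\eta>0$, choose $\delta\le\delta_0/3$ so that such a perturbation moves the target by at most $\eta$.

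*Model tasks.* Choose $x\in\mathcal C^\circ$ with $\operatorname{dist}(w^*(x),\mathcal K_{R-1}(x))=\varepsilon+4\eta$ for some $\eta>0$. Take $Q=qq^\top$ with $\|q\|=1$, and then $Q=(m/d)I$, in (2). On every input in $\mathcal C$, this gives

$$\|\mathbb E\hat w-w^*\|\le\varepsilon,\qquad\mathbb E\langle q,\hat w\rangle^2\le(\varepsilon+\Lambda)^2,\qquad\mathbb E\|\hat w\|^2\le(\varepsilon+\Lambda)^2d/m .$$

Replace the output by zero whenever its norm exceeds $\rho=(\varepsilon+\Lambda)^2\eta^{-1}\sqrt{d/m}$. By Markov's inequality and Cauchy–Schwarz, this changes the mean by at most $\eta$ on each such input.

Now run the protocol on the blurred lift of $x$. The exceptional noise event contributes at most $2N(\rho+\Lambda)e^{-d/2}\le\eta$ for large $d$. So block $0$ of $\mathbb E[O^\top\hat w]$ is within $\varepsilon+3\eta$ of $w^*(x)$, and hence at least $\eta$ away from $\mathcal K_{R-1}(x)$. Thm. 2 with $k=R$ gives

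$$\eta\le c\sqrt{d/m}\,\big((C+1)/d\big)^{R/2}.$$

*Value tasks.* Choose $x,x'\in\mathcal C^\circ$ with equal $(R-1)$-moments and $v(x)-v(x')>2\varepsilon+2\eta$. Accept when $\hat v$ exceeds the midpoint of the two values. The two acceptance probabilities in Thm. 2 then differ by at least $1/3-o(1)$. Thus $1/4\le c\sqrt d\,((C+1)/d)^{R/2}$ for large $d$.

In both cases $C+1=\Omega(d^{1-1/R}m^{1/R})$. It remains to note that $C\ge1$. A value protocol must distinguish the two lifts above. A model protocol must distinguish $x^{(d)}$ from $(-I)\cdot x^{(d)}$, whose targets are opposite and have norm above $\varepsilon$. ∎

### B.5 Proofs of Cor. 1 and Prop. 2

**Cor. 1.** By Thm. 3, it suffices to show that $\tau\zeta/(16\mu^2)\le e_1\le\tau\zeta/\mu^2$.

Put $r_i=A_iw^*-b_i$, so that $\sum_ir_i=0$. The average of the local minimizers $A_i^{-1}b_i$ lies in $\mathcal K_1$. Its distance from $w^*$ is

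$$\Big\|\frac1N\sum_i(A_i^{-1}-\bar A^{-1})r_i\Big\|\le\tau\zeta/\mu^2 .$$

For the lower bound, work in $\mathbb R^2$. Give half of the clients $A_i=2\mu I$ and $b_i=(\zeta,0)$. Give the others $A_i=\begin{pmatrix}2\mu&\tau\\ \tau&2\mu\end{pmatrix}$ and $b_i=0$. Then

$$w^*=\frac{\zeta}{2(4\mu^2-\tau^2/4)}\,(2\mu,\,-\tau/2),\qquad\|w^*\|\le\frac{\zeta}{3\mu},\qquad\|r_i\|\le\zeta .$$

So (1) holds. The space $\mathcal K_1$ is the first coordinate axis, and $w^*$ is at distance at least $\tau\zeta/(16\mu^2)$ from it. ∎

**Prop. 2.** Choose $M=2^{\Omega(d)}$ unit vectors $a_j$ with last coordinate zero and pairwise distances at least $1$. Let $\chi(w)$ be $w_d$ times a fixed smooth radial cutoff that equals $1$ for $\|w\|\le1/8$ and $0$ for $\|w\|\ge1/4$. Its Hessian is bounded by an absolute constant. For $J\in[M]$ and $s\in\{\pm1\}^M$, put

$$\mathcal L_1=\tfrac12\|w-a_J\|^2,\qquad\mathcal L_2=\tfrac12\|w\|^2+\lambda\sum_js_j\chi(w-a_j/2).$$

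The bumps do not overlap, so the Hessian bounds hold for a small absolute $\lambda>0$. The minimizer is $a_J/2$ with its last coordinate replaced by $-\lambda s_J/2$. With $\varepsilon_0=\lambda/4$, criterion (2) therefore reveals $s_J$ with probability at least $3/4$.

A protocol of cost $C$ can be simulated by one message of $2^C$ bits from the second client, listing its answer at every node of the protocol tree. One-way protocols for this index problem need $\Omega(M)$ bits (Kremer et al., 1999). Hence $C=\Omega(\log M)=\Omega(d)$. ∎
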